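\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\dmax}{\delta_{\max}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\allowdisplaybreaks

\title{The Moment Threshold for Higher-Order Diffusion Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reeves and Pfister proved that an $n$-step diffusion sampler has Kullback--Leibler error $O(1/n)$ along its trajectory, in any dimension, when the target has finite variance. They also proved that matching $m$ posterior moments gives the rate $n^{-m}$ for sub-Gaussian targets, with a constant that depends on the dimension. We determine what this acceleration requires. The rate $n^{-m}$ is attainable uniformly in the dimension under a bound on the moment of order $2m$, and under no lower-order moment bound. More generally, a moment of order $2p$ permits the exponent $\min\{m,p\}$ and no larger one. The lower bound holds even for samplers that have memory, adapt their step sizes, and build each transition from polynomially many exact posterior expectations. For that class we find the optimal rate, including its logarithmic factor. With geometric step sizes, the $p$-th moment of the information density takes the place of mutual information.
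\end{abstract}

\section{Introduction}

A diffusion sampler imitates a process in which a hidden draw from the target is observed with less and less noise. An exact step of this process uses the whole posterior distribution of the hidden draw. The standard sampler keeps only its mean, and higher-order samplers keep further moments.

Reeves and Pfister \cite{RP} analyze both kinds in discrete time. Their two first-order bounds are free of the dimension and involve only the variance and the mutual information. Their higher-order bound assumes sub-Gaussian tails and has an unspecified dependence on the dimension. This leaves open whether acceleration is possible in the generality of the first-order theory.

This paper shows that it is not, and identifies the missing assumption. Each additional order of convergence costs two more moments of the target. Once these moments are available, both first-order bounds extend to every order with dimension-free constants.

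\subsection{Overview of Main Results}

Let $X\sim\mu$ on $\R^d$ and let $W$ be an independent standard Brownian motion. The comparison process is $Y_t=tX+W_t$. Given its path up to time $t$, the law of $X$ is $\mu_{t,Y_t}$, where
\[
\mu_{t,y}(dx)\propto e^{\langle y,x\rangle-t\|x\|^2/2}\mu(dx).
\]
Take times $0=t_0<\dots<t_n=T$, and put $\delta_k=t_k-t_{k-1}$ and $\dmax=\max_k\delta_k$. A sampler starts at $Z_0=0$ and draws $Z_k$ from a transition law $q_k$. As in \cite{RP}, its error in nats is
\begin{equation}\label{eq:Delta}
\Delta_n=D\big(\mathsf{Law}(Y_{t_1},\dots,Y_{t_n})\,\|\,\mathsf{Law}(Z_1,\dots,Z_n)\big).
\end{equation}
The moment-matching samplers of \cite{RP} have the form
\begin{equation}\label{eq:Z}
Z_k=Z_{k-1}+\delta_k\hat X_k+\sqrt{\delta_k}\,N_k .
\end{equation}
Here $N_k$ is fresh standard Gaussian noise, and the conditional law of $\hat X_k$ has the same moments up to order $m$ as $\mu_{t_{k-1},Z_{k-1}}$.

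The posterior itself matches every moment and has zero error, so a limit on performance must specify what the sampler knows. An \emph{order-$m$ sampler} has fixed times, and its $q_k$ is a measurable function of $Z_{k-1}$ and of those moments of $\mu_{t_{k-1},Z_{k-1}}$ up to order $m$ that exist. This function does not depend on $\mu$.

\begin{theorem}\label{thm:upper}
Let $p\ge1$ be real and let $m=\lceil p\rceil$. For every dimension and every choice of times, there is an order-$m$ sampler of the form \eqref{eq:Z}, matching $m$ moments, such that
\[
\Delta_n\le C_p\,\dmax^{\,p}\;\E\|X-x_0\|^{2p}
\]
for every $\mu$ with a finite moment of order $2p$ and every $x_0\in\R^d$. The constant depends only on $p$.
\end{theorem}

The case $p=1$ is \cite[Theorem 1]{RP}, with $C_1=1/2$.

Our lower bound covers a larger class. Before each step, a \emph{$K$-statistic sampler} requests up to $K$ numbers $\int\varphi\,d\mu_{t,y}$, one after another, and receives them exactly. It then selects $t_k$ and $q_k$, subject to reaching $T$ within $n$ steps. The requests $(\varphi,t,y)$, the time $t_k$ and the law $q_k$ are arbitrary measurable functions of the previous states, the previous answers and an independent random seed. In \eqref{eq:Delta}, the times for $Y$ are selected by the same rule applied along $Y$, and the divergence is averaged over the seed. An order-$m$ sampler is a $(d+1)^m$-statistic sampler.

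\begin{theorem}\label{thm:lower}
For $p,\beta\ge1$ there are $c,n_0>0$ with the following property. Let $T\ge16$, $\kappa\ge1/16$ and $n\ge\max\{n_0,(1+\kappa)\log T\}$. There is a dimension $d\le n^6$ in which every $(nd)^\beta$-statistic sampler has a finitely supported target with
\begin{equation}\label{eq:class}
\E\|X\|^{2p}\le\kappa^p,\qquad \E\Big[\log^p\frac1{\mu(\{X\})}\Big]\le\kappa^p,
\end{equation}
and
\[
\Delta_n\ge\frac{c}{(\log n)^{p-1}}\Big(\frac{\kappa\log T}{n}\Big)^p .
\]
\end{theorem}

Set $T=1$ and define $\mathcal R_n(m,p)=\sup_d\inf\sup_\mu\Delta_n$. The infimum is over order-$m$ samplers, including their times, and the inner supremum is over targets on $\R^d$ with $\E\|X\|^{2p}\le1$.

\begin{cor}\label{cor:main}
For large $n$, with positive constants depending only on $(m,p)$,
\begin{align*}
c\,n^{-m}&\le\mathcal R_n(m,p)\le C\,n^{-m} &&\text{if } p\ge m,\\
c\,n^{-p}(\log n)^{1-p}&\le\mathcal R_n(m,p)\le C\,n^{-p} &&\text{if } 1\le p<m.
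\end{align*}
In particular, $\mathcal R_n(m,p)=O(n^{-m})$ if and only if $p\ge m$.
\end{cor}

\begin{remark}
For $p=1$, Theorem~\ref{thm:lower} loses no logarithm, and \eqref{eq:class} bounds the variance and the entropy. Under those assumptions, the first-order bounds of \cite{RP} are therefore optimal up to constants. This includes the factor $\log T$ that multiplies the mutual information. Neither adaptive step sizes nor any fixed order of moment matching improves them in the worst case.
\end{remark}

\begin{remark}
If $\|X\|^2\le d$ and $T=1$, Theorem~\ref{thm:upper} reaches $\Delta_n\le\varepsilon$ in $O_m(d\,\varepsilon^{-1/m})$ steps. The bound in \cite[Theorem 3]{RP} gives order $c_{d,m}^{1/m}d^{1+1/m}\varepsilon^{-1/m}$, with $c_{d,m}$ unspecified. We make no claim about the cost of computing the moments or the kernel.
\end{remark}

Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two theorems, and Section~\ref{sec:intuition} discusses why they meet. Section~\ref{sec:more} proves Corollary~\ref{cor:main} and four further results.
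\begin{itemize}
\item Theorem~\ref{thm:info} bounds the error of geometric steps by the $p$-th moment of the information density. It gives $O((\kappa\log T/n)^p)$ on the class \eqref{eq:class}.
\item Theorem~\ref{thm:any} removes the dimension and the sub-Gaussian assumption from \cite[Theorem 3]{RP} for \emph{every} moment-matching kernel, using $2m+2$ moments.
\item Theorem~\ref{thm:bounded} shows that order-$m$ samplers cannot beat $n^{-m}$, even on $[0,1]$.
\item Theorem~\ref{thm:log} shows that the factor $(\log n)^{1-p}$ in Theorem~\ref{thm:lower} is exact for the larger class. For order-$m$ samplers with $1<p<m$, this logarithmic gap remains open.
\end{itemize}

\subsection{Background and Related Work}

The first-order analysis in \cite{RP} rests on the I-MMSE relation \cite{GSV}. Other first-order bounds are nearly linear in the dimension \cite{Benton}, or are expressed through entropy, rate--distortion functions and the growth of the denoising error \cite{ABZ,AB,Wain}. The higher-order analysis in \cite{RP} adapts an estimate of Chen and Niles-Weed \cite{CNW}. Akhtar et al.\ \cite{Akhtar} prove the rate $n^{-2}$ for covariance matching, with a constant that is polynomial in the dimension. High-accuracy samplers are available under bounds on the dimension, the intrinsic dimension or the radius \cite{CCDR,GCS,Settling}; see Section~\ref{sec:intuition}.

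Xun and Price \cite{XP} used random codebooks to prove query lower bounds for diffusion sampling. Stronger bounds that depend on the score accuracy appear in \cite{Accuracy,Settling}. The construction in \cite{Accuracy} places codebooks of geometrically increasing sizes in a fraction of the target, and ours is of this type. Those results concern the output law and hide the codebooks behind score errors. Ours concerns the path divergence and allows exact answers.

Several tools are borrowed. The truncated Hermite expansion is the low-degree likelihood ratio \cite{KWB}. Lemma~\ref{lem:proj} is a penalized form of Csisz\'ar's projection inequality \cite{Csiszar}. Lemma~\ref{lem:info} is the channel-capacity argument from sparse recovery \cite{PW}, and Lemma~\ref{lem:bad} uses the decoupling method of adaptive data analysis \cite{RZ}.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

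By \cite[Theorem 1]{RP} we may assume $p>1$, so that $m\ge2$ and $p\le m<2p$. Tensors carry the Hilbert--Schmidt norm. Here and in Appendix~\ref{app:step}, $\lesssim$ hides constants that depend only on $p$. Write $\gamma=\normal(0,\Id)$ and $h(x)=\min\{x^2,|x|\}$.

We first consider one normalized step. Let $A\sim P$ be centered with $\E\|A\|^{2p}<\infty$, and let $V=A+N$ with $N\sim\gamma$ independent. Define
\[
M_j=\E A^{\otimes j},\qquad \Gamma_j=\E[A^{\otimes j}\mid V]-M_j .
\]
Let $H_j$ be the symmetric Hermite tensors, so that $e^{\langle v,x\rangle-\|x\|^2/2}=\sum_j\langle x^{\otimes j},H_j(v)\rangle/j!$. Put
\begin{equation}\label{eq:r}
\phi=\sum_{j=2}^m\frac{\langle M_j,H_j\rangle}{j!},\qquad
\tilde r=1+\max\{-\tfrac12,\min\{\phi,\tfrac12\}\},\qquad
r=\frac{\tilde r}{\int\tilde r\,d\gamma}.
\end{equation}
The probability measure $r\gamma$ depends only on $M_2,\dots,M_m$. The next lemma, proved in Appendix~\ref{app:step}, bounds its error by how far the posterior moments move during the step.

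\begin{lemma}\label{lem:step}
With $a=\E\|\Gamma_1\|^2$ and $b=\E\|\Gamma_1\|^{2p}$,
\[
D(P*\gamma\,\|\,r\gamma)\lesssim b+\min\big\{a,\ \E h(\|\Gamma_m\|)+\|M_m\|^2a\big\}.
\]
\end{lemma}

We next replace $r\gamma$ by a transition of the form \eqref{eq:Z}.

\begin{lemma}\label{lem:proj}
There is a law $Q$, determined by $(M_1,\dots,M_m)$, $p$ and $n$, that has these moments and satisfies
\[
D(P*\gamma\,\|\,Q*\gamma)\le D(P*\gamma\,\|\,r\gamma)+\tfrac1n\E\|A\|^{2p}.
\]
\end{lemma}
\begin{proof}
Minimize $F(Q)=D(Q*\gamma\,\|\,r\gamma)+\frac1n\int\|x\|^{2p}dQ$ over the laws with the given moments. We have $F(P)<\infty$, and $F$ is weakly lower semicontinuous. Its sublevel sets are tight, and the constraints pass to weak limits within them because $2p>m$. Hence a minimizer $Q$ exists. It is unique, because divergence is strictly convex and Gaussian convolution is injective. By measurable selection it is a measurable function of the moments.

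For $Q_\lambda=(1-\lambda)Q+\lambda P$, expanding the divergences gives
\[
(1-\lambda)F(Q)+\lambda F(P)=F(Q_\lambda)+(1-\lambda)D(Q*\gamma\,\|\,Q_\lambda*\gamma)+\lambda D(P*\gamma\,\|\,Q_\lambda*\gamma).
\]
Since $F(Q_\lambda)\ge F(Q)\ge0$, we get $D(P*\gamma\,\|\,Q_\lambda*\gamma)\le F(P)$. Let $\lambda\downarrow0$ and use lower semicontinuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
At step $k$, let $\bar x$ be the current posterior mean and let $P$ be the posterior law of $\sqrt{\delta_k}(X-\bar x)$. The sampler draws $A'$ from the law $Q$ of Lemma~\ref{lem:proj} and sets $\hat X_k=\bar x+A'/\sqrt{\delta_k}$. By the chain rule, $\Delta_n$ is the sum over the steps of $\E D(P*\gamma\,\|\,Q*\gamma)$, evaluated along $Y$.

Translating $X$ and rescaling $(X,t)$, we may assume $x_0=0$ and $\dmax=1$. The last terms in Lemma~\ref{lem:proj} then sum to at most $4^p\E\|X\|^{2p}$. It remains to sum the bounds of Lemma~\ref{lem:step}.

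Consider the martingales $U_{j,k}=\E[X^{\otimes j}\mid Y_{t_k}]$ and the quantities
\[
\xi_k=\|U_{1,k}-U_{1,k-1}\|,\qquad
\zeta_k=\sum_{j=1}^m\binom mj\|U_{1,k-1}\|^{m-j}\|U_{j,k}-U_{j,k-1}\|.
\]
At step $k$ we have $\|\Gamma_1\|\le\xi_k$. Expanding $(X-U_{1,k-1})^{\otimes m}$ gives $\|\Gamma_m\|\le\zeta_k$. Also $\|M_m\|\le2^mS_{k-1}$, where $S$ is the nondecreasing adapted sequence
\[
S_k=\max_{0\le i\le k}\E[\|X\|^m\mid Y_{t_i}]+\Big(\sum_{i=1}^k\zeta_i^2\Big)^{1/2}.
\]

For a martingale in a Hilbert space and $1<q<\infty$, the maximal function and the square function have $L^q$ norms at most $C_q$ times that of the final value. These are the inequalities of Doob and Burkholder \cite{Burk}. Applied with $q=2p/j>1$, they give
\[
\E\max_k\|U_{1,k}\|^{2p}\lesssim\E\|X\|^{2p},\qquad
\E\Big(\sum_k\|U_{j,k}-U_{j,k-1}\|^2\Big)^{p/j}\lesssim\E\|X\|^{2p}\quad(1\le j\le m).
\]
Use Doob's inequality for the first part of $S_n$, and the Minkowski and H\"older inequalities for the second. We obtain
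\begin{equation}\label{eq:mart}
\E S_n^{2p/m}+\E\Big(\sum_k\xi_k^2\Big)^p\lesssim\E\|X\|^{2p}.
\end{equation}

In Lemma~\ref{lem:step}, take the second entry of the minimum when $S_{k-1}\le1$ and the first entry otherwise. This choice is known before step $k$. The expected sum is therefore at most a constant times
\[
\E\sum_k\xi_k^{2p}+\E\Big[\min\{S_n,1\}^2\sum_k\xi_k^2\Big]+\E\sum_k\mathbf 1\{S_{k-1}\le1\}\,h(\zeta_k).
\]
The first term is bounded by \eqref{eq:mart}. So is the second, by $\min\{S_n,1\}^2\le S_n^{(2p-2)/m}$ and H\"older's inequality. In the third, let $l$ be the last index with $S_{l-1}\le1$, if there is one. The sum is at most
\[
S_{l-1}^2+h(\zeta_l)\le2h(S_n)\le2S_n^{2p/m},
\]
because $1<2p/m\le2$. A final use of \eqref{eq:mart} finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We first express the error through likelihood ratios. Let $\W$ be the law under which $Y$ is a standard Brownian motion. All laws below include the independent seed, which is known at time zero. Up to time $t$, the law $\P_\mu$ of the comparison process has $\W$-density
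\[
L_t=\int e^{\langle Y_t,x\rangle-t\|x\|^2/2}\mu(dx).
\]
We may assume that each $q_k$ is absolutely continuous, since moving its singular mass to a Gaussian cannot increase $\Delta_n$. Let $g_k$ be its density with respect to $\normal(Y_{t_{k-1}},\delta_k\Id)$. For unused steps set $t_k=T$ and $g_k=1$. Define
\[
G_t=\big(g_k*\normal(0,(t_k-t)\Id)\big)(Y_t)\prod_{i<k}g_i(Y_{t_i}),\qquad t_{k-1}\le t\le t_k .
\]
For a fixed target, $t_k$ and $g_k$ are known at time $t_{k-1}$. Thus $G$ is a continuous nonnegative $\W$-martingale with $G_0=1$, and $\Delta_n=\E_\mu\log(L_T/G_T)$.

\begin{lemma}\label{lem:ratio}
For $z\ge1$, we have $\Delta_n\ge(z-1)\,\P_\mu(L_t\ge e^zG_t\text{ for some }t\le T)$.
\end{lemma}
\begin{proof}
Stop at the first such time, or at $T$, and let $\Lambda$ be the stopped value of $L/G$. Data processing gives $\Delta_n\ge\E_\mu\log\Lambda$. Since $\E_\mu\Lambda^{-1}\le1$, this is at least $\E_\mu[\log\Lambda+\Lambda^{-1}-1]$. The integrand is nonnegative, and it is at least $z-1$ on the event in question.
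\end{proof}

\paragraph{The random target.}
Throughout, $n$ is large in terms of $(p,\beta)$. Set
\[
B=(7\beta+2p+10)\log n,\quad S=\lfloor\log_{16}T\rfloor,\quad R=\Big\lceil\frac{200nB}{S}\Big\rceil,\quad d=R^3,\quad \pi=4^{-p-2}\Big(\frac\kappa R\Big)^p .
\]
The assumptions imply
\begin{equation}\label{eq:params}
\max\{200B,\kappa\}\le R\le n^2,\qquad c_pn^{-2p}\le\pi\le\tfrac1{64},\qquad \log(2SR/\pi)\le B .
\end{equation}
For each scale $s=1,\dots,S$, define a time window, an energy and a cube by
\[
J_s=(16^{s-1},16^s],\qquad \rho_s=R\,16^{1-s},\qquad \cX_s=\{\pm\sqrt{\rho_s/d}\}^d .
\]
For each $s$ and each $j\in\{R,\dots,2R-1\}$, draw a book of $\lceil e^j\rceil$ codewords uniformly from $\cX_s$. Give each of them the weight $\pi e^{-j}/(SR)$. All draws are independent. Write $\cC=(c_i)$ for the list of all codewords and $w_i$ for their weights. Each book has total weight between $\pi/(SR)$ and $2\pi/(SR)$.

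Let $\cX=\{0\}\cup\bigcup_s\cX_s$ and $\eta=|\cX|^{-2}$. Let $u_0\in\R^{\cX}$ be the measure with mass $1$ at the origin and mass $w_i$ at each $c_i$, counted with multiplicity. Put
\[
u=u_0+\eta\mathbf 1+\eta^2\omega,
\]
where $\omega$ is an independent standard Gaussian vector in $\R^{\cX}$. Call $\omega$ \emph{admissible} if $\|\omega\|_\infty\le1/(2\eta)$. This has probability $1-o(1)$. In that case the target is $\mu=u/\|u\|_1$.

Every such target satisfies \eqref{eq:class}. Indeed, the entries of $u-u_0$ lie in $[\eta/2,3\eta/2]$, and their sum is at most $2/|\cX|\le\pi$. Hence $1\le\|u\|_1\le1+3\pi\le2$ and $\E\|X\|^{2p}\le3\pi R^p\le\kappa^p$. The origin, the codewords and $u-u_0$ contribute at most
\[
(3\pi)^p,\qquad 2\pi(4R)^p=\kappa^p/8,\qquad 2|\cX|^{-1}\log^p(4|\cX|^2)
\]
to the second expectation in \eqref{eq:class}. Their sum is at most $\kappa^p$.

The term $\eta^2\omega$ limits what an exact answer can reveal. Each answer is a ratio of two linear functionals of $u$, and we record both. We extend the sampler's rule arbitrarily to records that do not come from a probability measure.

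\begin{lemma}\label{lem:info}
Run the sampler's rule along $Y\sim\W$, independent of $(\cC,\omega)$. The mutual information between $\cC$ and the collection of $Y$, the seed and all recorded values is at most $\mathcal I=10n^{7\beta+7}$.
\end{lemma}
\begin{proof}
Condition on $Y$ and the seed. Each linear functional is then determined by the earlier values. By Gram--Schmidt we may take it to be a unit vector $v$ orthogonal to the earlier ones, discarding redundant requests. Given $\cC$ and the earlier values, $\langle v,\omega\rangle$ is standard Gaussian. Moreover $|\langle v,u_0\rangle|\le2$. By the capacity formula for the Gaussian channel, the new value adds at most $\frac12\log(1+4\eta^{-4})\le5d$ nats. There are at most $2n(nd)^\beta$ values, and $d\le n^6$.
\end{proof}

For a codeword $i$ of scale $s$, define
\[
\ell_i(t)=\log w_i+\langle Y_t,c_i\rangle-t\rho_s/2 .
\]
Say that $Y_t$ is \emph{$s$-typical} if $\rho_s(\|Y_t\|^2-td)\le d$. Since $\cosh x\le e^{x^2/2}$, at such a point
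\begin{equation}\label{eq:typ}
2^{-d}\sum_{c\in\cX_s}e^{\langle Y_t,c\rangle-t\rho_s/2}\le\exp\Big\{\frac{\rho_s}{2d}(\|Y_t\|^2-td)\Big\}\le2 .
\end{equation}

Put $t^*=\min\{t_k,16^s\}$. Let $E_{k,i}$ be the event that $t_{k-1}\le16^s$, that $\ell_i(t_{k-1})\le-B$, that $Y_{t^*}$ is $s$-typical, and that at least one of the following holds:
\[
\text{(a)}\ \ t_k\in J_s\text{ and }|\ell_i(t_k)|<B;\qquad\qquad
\text{(b)}\ \ \sup_{t\le t^*}G_t>e^{B/2}.
\]
In (a) the sampler lands on a time at which codeword $i$ is emerging. In (b) it has given the path a large likelihood in advance. Let $\P_i$ be the law under which $Y_t=tc_i+W_t$, with $(\cC,\omega)$ fixed.

\begin{lemma}\label{lem:bad}
The mean of $\sum_{k,i}w_i\P_i(E_{k,i})$ over $(\cC,\omega)$ is at most $\pi/8$.
\end{lemma}
\begin{proof}
Fix $k$. The event $E_{k,i}$ is known at the stopping time $t^*$, so a change of measure gives
\[
w_i\P_i(E_{k,i})=\E_\W\big[e^{\ell_i(t^*)}\mathbf 1_{E_{k,i}}\bigm|\cC,\omega\big].
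\]
From now on we work in the setting of Lemma~\ref{lem:info}. Let $\Theta$ consist of the seed, the path up to $t_{k-1}$, and the values recorded before step $k$. It determines $t_k$ and $q_k$. Given $(\cC,\omega,\Theta)$, the later increments of $Y$ are Brownian. Integrating them out of $e^{\ell_i(t^*)}\mathbf 1_{E_{k,i}}$ leaves a function $f_i(\Theta,c_i)$. Because $e^{\ell_i}$ is a martingale and the event requires $\ell_i(t_{k-1})\le-B$, we have $0\le f_i\le e^{-B}$.

Let $\bar f_i(\theta)$ be the average of $f_i(\theta,\cdot)$ over the cube. The codewords are independent, and $e^x\le1+2x$ on $[0,1]$. For every fixed $\theta$ it follows that
\[
\E\exp\Big\{e^B\sum_i\big(f_i(\theta,c_i)-2\bar f_i(\theta)\big)\Big\}\le1 .
\]
The variational formula for divergence and Lemma~\ref{lem:info} now give
\begin{equation}\label{eq:DV}
\E\sum_if_i(\Theta,c_i)\le2\,\E\sum_i\bar f_i(\Theta)+e^{-B}\mathcal I .
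\end{equation}

On the right, $c_i$ is replaced by a uniform point $c\in\cX_s$ that is independent of the path and of the sampler. Consider (a). The time $t_k$ lies in at most one window. For given $c$, at most $2B+1\le3B$ values of $j$ satisfy the condition on $\ell_i(t_k)$. By \eqref{eq:typ}, the contribution of (a) to $\E\sum_i\bar f_i(\Theta)$ is at most
\[
\frac{2\pi}{SR}\cdot3B\cdot2\le\frac{0.06\,\pi}{n}.
\]
Condition (b) does not involve $c$. By \eqref{eq:typ} and the maximal inequality for $G$, it contributes at most $4\pi e^{-B/2}$. Summing \eqref{eq:DV} over $k$ gives at most
\[
0.12\,\pi+8n\pi e^{-B/2}+10n^{-2p-2},
\]
which is at most $\pi/8$ by \eqref{eq:params}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:bad} and Markov's inequality, we can fix $\cC$ and an admissible $\omega$ with $\sum_{k,i}w_i\P_i(E_{k,i})\le\pi/4$.

Consider a codeword $i$ of scale $s$. Under $\P_i$ we have $\ell_i(t)=\log w_i+t\rho_s/2+\langle W_t,c_i\rangle$. By Kolmogorov's inequality, with probability at least $1-256/R-2048/R\ge3/4$,
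\begin{equation}\label{eq:regular}
|\langle W_t,c_i\rangle|\le R/4\quad\text{and}\quad\rho_s(\|W_t\|^2-td)\le d/2\qquad\text{for all }t\le16^s .
\end{equation}
On this event $\rho_s(\|Y_t\|^2-td)\le264R^2+d/2\le d$, so $Y_t$ is $s$-typical for all $t\le16^s$. Also $-2R-B\le\log w_i\le-R$. Hence $\ell_i(t)\le-R/4\le-B$ for $t\le16^{s-1}$, while $\ell_i(16^s)\ge5R$. The first time $\tau$ at which $\ell_i(\tau)=B$ therefore lies in $J_s$.

Suppose in addition that no $E_{k,i}$ occurs. Take the first $k$ for which $t_k\ge\tau$ or $\ell_i(t_k)>-B$. Then $t_{k-1}<\tau$ and $\ell_i(t_{k-1})\le-B$, so both (a) and (b) must fail for this $k$. If $t_k<\tau$, then (a) would hold. Thus $t^*\ge\tau$, and the failure of (b) gives $G_\tau\le e^{B/2}$. On the other hand, $L_\tau\ge e^{\ell_i(\tau)}/2=e^B/2$.

Since $\P_\mu\ge\frac12\sum_iw_i\P_i$, the ratio $L/G$ reaches $e^{B/2}/2$ with $\P_\mu$-probability at least $\frac12(\frac34\pi-\frac14\pi)=\pi/4$. Lemma~\ref{lem:ratio} yields
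\[
\Delta_n\ge\frac\pi4\Big(\frac B2-2\Big)\ge c\,B\Big(\frac{\kappa S}{nB}\Big)^p ,
\]
which is the stated bound.
\end{proof}

\section{The Threshold: Intuition and Connections}\label{sec:intuition}

The following picture is informal and is not used in the proofs. Suppose that the posterior moves to a point at squared distance $\rho$. Such a move takes time of order $1/\rho$. If $\delta\rho\ll1$, it occupies about $1/(\delta\rho)$ steps, each with error $(\delta\rho)^{m+1}$. The total is $(\delta\rho)^m$. Adding worst-case one-step bounds charges for the move at every step, and so asks for $2m+2$ moments. The martingale argument of Section~\ref{sec:upper} charges for it once.

If $\delta\rho$ is a large multiple of $\log n$, the move fits inside one step. Just before that step, the correct codeword has a tiny posterior weight. Polynomially many statistics cannot single it out, and the spread of book sizes hides when it will emerge. A bound on $\E\|X\|^{2p}$ allows such a move to have probability $\rho^{-p}$. With $\rho\asymp n\log n$, the resulting error is of order $n^{-p}(\log n)^{1-p}$.

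Theorem~\ref{thm:lower} concerns $\Delta_n$, and it does not bound the error of the final state alone. It is also compatible with high-accuracy methods based on rejection sampling, such as \cite{CCDR}. These query the score at random points that are not part of the recorded trajectory. Their transition laws therefore depend on a continuum of posterior expectations.

\section{Additional Results}\label{sec:more}

\subsection{Geometric Steps and the Information Density}

Consider the schedule of \cite[Theorem 2]{RP}, written as $t_k=s(\alpha^k-1)$ with $s=T/(\alpha^n-1)$. The information density is $\imath=\log\frac{d\mu_{T,Y_T}}{d\mu}(X)$, and its mean is $I(X;Y_T)$.

\begin{theorem}\label{thm:info}
For $1<\alpha\le3$, the sampler of Theorem~\ref{thm:upper} satisfies
\[
\Delta_n\le C_p(\alpha-1)^p\big(1+s^p\,\E\|X\|^{2p}+\E\,\imath_+^p\big).
\]
\end{theorem}

For a discrete target, $\imath\le\log(1/\mu(\{X\}))$. The choice $s=1$ thus gives $\Delta_n\le C_p(\kappa\log T/n)^p$ under the assumptions of Theorem~\ref{thm:lower}. The two bounds agree in $\kappa$, $T$ and $n$ up to the factor $(\log n)^{p-1}$.

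\begin{proof}
Let $v$ be the least integer with $\alpha^v\ge2$. Divide the steps into blocks of length at most $v$, starting at the times $\tau_l=t_{lv}$. Since $\delta_k=(\alpha-1)(t_{k-1}+s)$, the steps in block $l$ are at most $2(\alpha-1)(\tau_l+s)$. For $l\ge1$ we also have $\tau_l-\tau_{l-1}\ge(\tau_l+s)/2$.

Given the path up to $\tau_l$, the later increments form the comparison process for the posterior. The proof of Theorem~\ref{thm:upper} applies to this block, because it has at most $n$ steps. For $l=0$ take $x_0=0$. For $l\ge1$ take $x_0$ to be the average of $\bar X_t=\E[X\mid Y_t]$ over $[\tau_{l-1},\tau_l]$. Jensen's inequality gives
\[
(\tau_l+s)\|X-x_0\|^2\le2\int_{\tau_{l-1}}^{\tau_l}\|X-\bar X_t\|^2dt .
\]
With $\mathcal A=\int_0^T\|X-\bar X_t\|^2dt$, summing over the blocks yields
\[
\Delta_n\le C_p(\alpha-1)^p\big(s^p\E\|X\|^{2p}+\E\mathcal A^p\big).
\]
The pointwise I-MMSE identity \cite{VW}, a consequence of It\^o's formula for $\log L_t$, states that
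\[
\imath=\tfrac12\mathcal A+\int_0^T\langle X-\bar X_t,dW_t\rangle .
\]
Hence $e^{\mathcal A/8-\imath/2}$ is a stochastic exponential and has mean at most one. It follows that $\P(\mathcal A>4\imath+8x)\le e^{-x}$, and so $\E\mathcal A^p\le C_p(1+\E\imath_+^p)$.
\end{proof}

\subsection{Arbitrary Moment-Matching Kernels}

Theorem~\ref{thm:upper} selects a particular kernel. With two more moments, every kernel has a dimension-free guarantee.

\begin{theorem}\label{thm:any}
Every Markov sampler \eqref{eq:Z} that matches $m$ moments satisfies
\[
\Delta_n\le C_m\sum_{k=1}^n\delta_k^{m+1}\big(\E\|X\|^{2m+2}+\E\|\hat X_k\|^{2m+2}\big),
\]
where $\hat X_k$ is drawn from the kernel at the state $Y_{t_{k-1}}$.
\end{theorem}
\begin{proof}
Here $\lesssim$ hides constants depending on $m$. Let $A\sim P$ and $A'\sim Q$ share $m$ moments, and put $\epsilon=\E\|A\|^{2m+2}+\E\|A'\|^{2m+2}$. By the chain rule it suffices to prove $D(P*\gamma\,\|\,Q*\gamma)\lesssim\epsilon$. If $\epsilon>1/2$, this follows from the convexity bound $\frac12\E\|A-A'\|^2$.

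Otherwise, write the $\gamma$-density of $P*\gamma$ as $f_0+f_1$, according to whether $\|A\|\le1$ or $\|A\|>1$. Write that of $Q*\gamma$ as $g_0+g_1$ in the same way. The functional $\tilde D(f,g)=\int(f\log(f/g)-f+g)\,d\gamma$ is convex and homogeneous, hence subadditive. Therefore
\[
D(P*\gamma\,\|\,Q*\gamma)\le\tilde D(f_0,(1-\epsilon)g_0)+\tilde D(f_1,\epsilon g_0)+\int g_1\,d\gamma .
\]
The masses of $f_1$ and $g_1$ are at most $\epsilon$, and that of $g_0$ is at least $1/2$. By the convexity bound, the last two terms total at most $\frac12\E[(\|A\|+1)^2;\|A\|>1]+3\epsilon\lesssim\epsilon$.

Jensen's inequality gives $g_0(v)\ge\frac12e^{\langle v,x\rangle-1/2}$ for some $x$ with $\|x\|\le1$. Thus $\|1/g_0\|_{L^2(\gamma)}\lesssim1$. By the chi-square bound and Cauchy--Schwarz, the first term is $\lesssim\|f_0-g_0\|_{L^4(\gamma)}^2+\epsilon^2$. The truncated moments of order $j$ differ in norm by at most $\epsilon$ for $j\le m$, and by at most $2\sqrt\epsilon$ for $j>m$. The Hermite expansion and hypercontractivity (see Appendix~\ref{app:step}) give
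\[
\|f_0-g_0\|_{L^4(\gamma)}\le2\sqrt\epsilon\sum_{j\ge0}\frac{3^{j/2}}{\sqrt{j!}}\lesssim\sqrt\epsilon .\qedhere
\]
\end{proof}

\subsection{Bounded Targets}

\begin{theorem}\label{thm:bounded}
Let $d=1$ and $T=1$. Every order-$m$ sampler has a target on $[0,1]$ with $\Delta_n\ge c_m\sum_k\delta_k^{m+1}\ge c_mn^{-m}$.
\end{theorem}
\begin{proof}
Use the atoms $x_i=i/(m+1)$, $0\le i\le m+1$, with a weight vector drawn uniformly from the simplex. For $t\le1$, the event $|Y_t|\le1$ has probability bounded below. On it, the likelihood factors $e^{Y_tx_i-tx_i^2/2}$ lie in $[e^{-2},e]$. The map from prior weights to posterior weights is then a bijection of the simplex that is bi-Lipschitz, with constants depending only on $m$. Consequently, given such a value of $Y_t$, the posterior weight vector $w$ has a density bounded below on the simplex.

Let $v_i=(-1)^i\binom{m+1}i$. The sum $\sum_iv_ix_i^j$ vanishes for $j\le m$ and not for $j=m+1$. Fix $\lambda=\lambda(m)>0$ such that $w$ and $w+\lambda v$ both lie in the simplex for a set of $w$ of positive volume. The sampler uses the same transition for the two members of such a pair.

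Let $F$ and $F'$ be the corresponding laws of the normalized increment $\sqrt{\delta_k}X+N$. The polynomial $H_{m+1}$ has bounded second moments under both laws, and its means differ by $c\,\delta_k^{(m+1)/2}$. By Cauchy--Schwarz, $\int(\sqrt{dF}-\sqrt{dF'})^2\ge c'\delta_k^{m+1}$. Divergence dominates squared Hellinger distance, so every law $q$ satisfies
\[
D(F\,\|\,q)+D(F'\,\|\,q)\ge\tfrac12c'\delta_k^{m+1}.
\]
Integrate over the pairs and sum over $k$. The average of $\Delta_n$ over targets is at least $c_m\sum_k\delta_k^{m+1}$, and convexity gives the last inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The upper bounds follow from Theorem~\ref{thm:upper}, with exponent $\min\{m,p\}$ and uniform steps. Theorem~\ref{thm:bounded} gives the lower bound for $p\ge m$. For $p<m$, apply Theorem~\ref{thm:lower} with $\beta=m$, $T=16$ and $\kappa=1/16$, and rescale by $(X,t)\mapsto(4X,t/16)$.
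\end{proof}

\subsection{The Logarithmic Factor}

\begin{theorem}\label{thm:log}
Let $T=1$ and $p\ge1$. There is $\beta=\beta(p)$ such that, for all $d$ and $n\ge3$, some $(nd)^\beta$-statistic sampler has $\Delta_n\le C_pn^{-p}(\log n)^{1-p}$ whenever $\E\|X\|^{2p}\le1$.
\end{theorem}
\begin{proof}
Use uniform steps. Split each posterior into a far part, on $\|x\|^2>n\log n$, and a near part. The sampler keeps the weights of the two parts and uses \eqref{eq:Z} with each part replaced by an approximation. It replaces the far part by a point mass at its mean. It replaces the near part by the empirical law of $J=\lceil n^{p+8}\rceil$ independent draws, with coordinates rounded toward zero to within Euclidean error $J^{-1/2}$. Each rounded draw is obtained from the seed by bisection, using $O(d\log(ndJ))$ requests.

By joint convexity, the two parts can be treated separately. Apply \cite[Theorem 1]{RP} to $\mu$ conditioned on the far set. The far parts contribute in total at most
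\[
\frac1{2n}\E\big[\|X\|^2;\|X\|^2>n\log n\big]\le\tfrac12n^{-p}(\log n)^{1-p}.
\]
For the near part, let $f$ and $\hat f$ be the exact and approximate $\gamma$-densities of the normalized increment. They are averages of functions $e_x(v)=e^{\langle v,x\rangle-\|x\|^2/2}$ with $\|x\|^2\le\log n$. These satisfy $\|e_x\|_4\le n^{3/2}$ and $\|e_x-e_{x'}\|_4\le Cn^2\|x-x'\|$. The fourth-moment bound for independent sums gives $\E\|f-\hat f\|_4^2\le Cn^4/J$, and Jensen's inequality gives $\|1/\hat f\|_2\le n^{3/2}$. The expected chi-square divergence is thus at most $Cn^6/J$ per step, and $Cn^{-p-1}$ in total.
\end{proof}

\appendix

\section{One-Step Divergence Bound}\label{app:step}

We use three dimension-free facts about Gaussian measure.
\begin{itemize}
\item \emph{Log-Sobolev inequality} \cite{Gross}. For positive, integrable and locally Lipschitz $F$, we have $\mathrm{Ent}_\gamma(F)\le\frac12\int\|\nabla F\|^2/F\,d\gamma$.
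\item \emph{Hypercontractivity} \cite{Janson}. A Hilbert-valued polynomial of degree at most $j$ has $L^q(\gamma)$ norm at most $(q-1)^{j/2}$ times its $L^2(\gamma)$ norm, for $q\ge2$. The vector case follows from the scalar case by Minkowski's inequality.
\item \emph{Maurey--Pisier inequality} \cite{Pisier}. For smooth integrable vector-valued $F$, convex $\Phi$ and independent $G,G'\sim\gamma$, we have $\E\Phi(F(G)-\E F(G))\le\E\Phi(\frac\pi2\nabla F(G)G')$.
\end{itemize}
Take $\Phi(x)=\sqrt{1+\|x\|^2}-1$, which is comparable to $h(\|x\|)$, and apply Jensen's inequality in $G'$. For $F$ of mean zero this gives
\begin{equation}\label{eq:poincare}
\int h(\|F\|)\,d\gamma\lesssim\int h(\|\nabla F\|)\,d\gamma .
\end{equation}
We also use $h(x+y)\le4h(x)+4h(y)$, and $|x|\le\lambda+h(x)/\lambda$ for $0<\lambda\le1$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $L(v)=\E e^{\langle v,A\rangle-\|A\|^2/2}$ be the $\gamma$-density of $V$. Regarding $\Gamma_j$ as a function of $v$, we have
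\begin{equation}\label{eq:deriv}
\nabla^jL=L\,(M_j+\Gamma_j),\qquad \int\nabla^jL\,d\gamma=M_j=\int\nabla^j(1+\phi)\,d\gamma\quad(0\le j\le m).
\end{equation}
Since $h(x-1)\lesssim x\log x-x+1$, the log-Sobolev inequality gives
\begin{equation}\label{eq:euler}
\int h(L-1)\,d\gamma\lesssim D(P*\gamma\,\|\,\gamma)\le a/2 .
\end{equation}
Write $\mathcal D=D(P*\gamma\,\|\,r\gamma)$, and note that $a^p\le b$. If $b>1$, then $r\ge1/3$ gives $\mathcal D\le a/2+\log3\lesssim b$. We assume $b\le1$ from now on.

\emph{Step 1: the size of the polynomial.}
Let $\sigma^2=\int\phi^2d\gamma=\sum_{j=2}^m\|M_j\|^2/j!$. Since $\E H_j(V)=M_j$, we have $\E\phi(V)=\sigma^2$, while $\int\phi\,d\gamma=0$.

Realize $V$ as the value at time one of $V_t=tA+W_t$, and put $U=\int_0^1\E[A\mid V_t]\,dt$. The innovations process $V_t-\int_0^t\E[A\mid V_s]\,ds$ is a Brownian motion by L\'evy's characterization. Hence $G=V-U$ has law $\gamma$. Jensen's inequality gives $\E\|U\|^2\le a$ and $\E\|U\|^{2p}\le b$. By Taylor's formula,
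\[
\sigma^2=\E[\phi(G+U)-\phi(G)]\le\E\Big[(\|U\|+\|U\|^m)\sum_{j=1}^m\|\nabla^j\phi(G)\|\Big].
\]
We have $\E\|\nabla^j\phi(G)\|^2\le m^j\sigma^2$. Hypercontractivity and H\"older's inequality, which applies because $m<2p$, give $\sigma^2\lesssim\sigma(a^{1/2}+b^{m/(2p)})$. As $m\ge p$ and $b\le1$,
\begin{equation}\label{eq:sigma}
\sigma^2\lesssim a+b,\qquad \sigma^{2p}\lesssim b .
\end{equation}

\emph{Step 2: reduction to $h$.}
Put $\mathcal H=\int h(L-\tilde r)\,d\gamma$ and $\theta=\int_{L>2}L\,d\gamma$. On $\{L>2\}$ we have both $L\lesssim h(L-\tilde r)$ and $L\lesssim h(L-1)$. Therefore
\begin{equation}\label{eq:theta}
\theta\lesssim\min\{\mathcal H,a\}.
\end{equation}
Apply the log-Sobolev inequality to $\max\{L,2\}$, whose integral lies in $[2,2+\theta]$. Together with $\|\Gamma_1\|^2\le1+\|\Gamma_1\|^{2p}$, this gives
\[
\int_{L>2}L\log\frac L2\,d\gamma\le\frac12\E\big[\|\Gamma_1\|^2;L(V)>2\big]+\frac32\theta\le\frac b2+2\theta .
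\]
Next, $\log\int\tilde r\,d\gamma\le\int\tilde r\,d\gamma-1$ implies $\mathcal D\le\int(L\log(L/\tilde r)-L+\tilde r)\,d\gamma$. On $\{L\le2\}$ the integrand is at most $(L-\tilde r)^2/\tilde r\le3h(L-\tilde r)$. On $\{L>2\}$ it is at most $L\log(L/2)+L\log4$. Hence
\begin{equation}\label{eq:DH}
\mathcal D\lesssim\mathcal H+b .
\end{equation}
Since $|\tilde r-1|\le|\phi|$, the bounds \eqref{eq:euler} and \eqref{eq:sigma} give $\mathcal H\lesssim a+b$. This proves the lemma with the first entry of the minimum.

\emph{Step 3: the higher-order bound.}
The difference $1+\phi-\tilde r$ vanishes unless $|\phi|>1/2$, and its absolute value is at most $|\phi|$. By hypercontractivity and \eqref{eq:sigma},
\[
\int h(1+\phi-\tilde r)\,d\gamma\lesssim\int|\phi|^{2p}d\gamma\lesssim b .
\]
By \eqref{eq:deriv}, the derivatives of $L-1-\phi$ of orders $0,\dots,m-1$ have mean zero. Also $\nabla^m\phi=M_m$. Applying \eqref{eq:poincare} $m$ times gives
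\[
\mathcal H\lesssim b+\int h\big(\|L\Gamma_m+(L-1)M_m\|\big)\,d\gamma .
\]
On $\{L\le2\}$ the integrand is at most $8L\,h(\|\Gamma_m\|)+4\|M_m\|^2h(L-1)$. On $\{L>2\}$, for any $0<\lambda\le1$, it is at most
\[
L\big(\|\Gamma_m\|+\|M_m\|\big)\le L\Big(2\lambda+\frac{h(\|\Gamma_m\|)+\|M_m\|^2}{\lambda}\Big).
\]
Using \eqref{eq:euler} and both parts of \eqref{eq:theta}, we obtain
\[
\mathcal H\le C_p\Big(b+\lambda\mathcal H+\frac{\E h(\|\Gamma_m\|)+\|M_m\|^2a}{\lambda}\Big),
\]
with $C_p\ge1$ independent of $\lambda$. The quantity $\mathcal H$ is finite, so we can take $\lambda=1/(2C_p)$ and absorb the term $C_p\lambda\mathcal H$ on the left. Substituting into \eqref{eq:DH} gives the second entry of the minimum.
\end{proof}

\end{document}
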